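# Asymptotically Sharp Approximation Thresholds for Multi-Purchase Logit Pricing with a Common Price Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.**

**Problem definition:** A retailer chooses which products to offer and what to charge for each. Customers choose among bundles according to a logit model. We allow any explicitly listed hypergraph of bundles of size at most $d$ and any bundle utilities. All products share one price sensitivity, and there are no side constraints.

**Methodology/results:** Assuming $\mathrm P\ne\mathrm{NP}$, we determine the best polynomial-time approximation factor up to an additive error that vanishes as $d\to\infty$. It is $H_d+o(1)$ when products may be sold below cost and $H_d-\frac12+o(1)$ when they may not, where $H_d$ is the harmonic number. One uniform markup attains the first factor, and two markup levels attain the second. When total demand is held fixed, both thresholds become $(c+o(1))\ln d$ for an explicit constant $c$. We also bound the threshold within an additive constant for equally weighted customer segments.

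**Managerial implications:** Offering everything at the best uniform markup earns at least $1/(1+\ln\bar m)$ of the profit of any assortment with any bundle prices, where $\bar m$ is the mean size of a nonempty basket at cost. This holds however the bundles overlap.

**Keywords:** Logit choice models; Multi-purchase behavior; Pricing; Uniform markup; Hardness of approximation

## 1. Introduction

A customer who fills a basket responds to its total price. The price of one product therefore affects the demand for every bundle containing it and, through substitution, for every other bundle.

Logit-based multi-purchase (Logit-MP) models describe this behavior by treating bundles as the alternatives of a multinomial logit (MNL) model. He, Wu, and Zhang (2026) represent these models by hypergraphs and study assortment optimization with fixed bundle revenues. They prove that the problem is NP-hard to approximate within $O(N^{1-\epsilon})$ for $N$ products, and they identify hypergraphs on which a linear program (LP) solves it. They name joint pricing and bundle design as directions for future work.

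With single purchases and a common price sensitivity, it is optimal to offer every product at the same markup. Item prices cannot equalize markups across bundles, because a pair carries the markups of both its products. This raises two questions. How much does a uniform markup lose? How much can an efficient algorithm recover by using the hypergraph, withdrawing products, or selling some below cost?

We answer both questions for a common price sensitivity and no side constraints. Below, $d$ bounds the bundle size, $o(1)$ refers to $d\to\infty$, and all lower bounds assume $\mathrm P\neq\mathrm{NP}$.

1. A uniform markup is within a factor $1+\ln\bar m$ of optimal bundle pricing, and also within $H_d+o(1)$. No polynomial-time algorithm approximates optimal item pricing within a factor below $H_{d-2}$. Thus the uniform markup has the best possible guarantee up to an additive $o(1)$.

2. When below-cost sales are prohibited, the threshold is $H_d-\frac12+o(1)$. It is attained by two markup levels, assigned to products by one LP.

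3. The logarithmic loss persists at every demand level. For each fixed no-purchase probability at cost, we find the leading constant of the threshold. The uniform markup attains it.

4. For $K$ customer segments and $d\ge2$, the threshold is $\ln(Kd)+O(1)$ with equal weights and $K(\ln d+O(1))$ with arbitrary weights.

### 1.1. Literature Review

**Multi-Purchase Assortment Optimization.** Tulabandhula et al. (2023), Jasin et al. (2024), and Chen et al. (2022) study special Logit-MP models, and He et al. (2026) treat general hypergraphs. Hardness at fixed prices does not carry over to pricing, because the retailer can raise the price of an attractive but unprofitable bundle.

**Logit Pricing.** The equal-markup property is classical; see Anderson et al. (1992), Li and Huh (2011), and Gallego and Wang (2014). Van de Geer and den Boer (2022) and Zhu et al. (2026) study mixtures of single-purchase logit models. Gallego and Berbeglia (2024) bound the loss from simple multiproduct pricing rules.

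**Single-Price Algorithms.** Logarithmic guarantees for one price appear in Guruswami et al. (2005) and Balcan et al. (2008). Briest et al. (2008) obtain a harmonic-number guarantee against a deterministic buyer. The closest upper bound is the scaling argument of Chawla et al. (2019, Theorem 1.3), which gives the factor $2\ln(2d)$ when applied to our model. We use their idea of relating revenue to the derivative of consumer surplus. The order $\log d$ of our upper bound is therefore not new. Our contribution is the sharp value, together with matching hardness.

Related lower bounds for unique coverage are due to Demaine et al. (2008) and Guruswami and Lee (2017). Our fixed-demand reduction follows the long-code framework of Khot et al. (2007), with the treatment of two-to-one constraints from Dinur et al. (2009).

### 1.2. Structure

Section 2 formulates the problem and states the thresholds. Section 3 gives the algorithms, Section 4 the lower bounds, and Section 5 the extension to several segments. Section 6 concludes. The e-companion contains the proofs.

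## 2. Problem Formulation

### 2.1. The Choice Model

Let $V$ be the set of products. Let $E$ be a family of nonempty bundles, each of size at most $d$, that includes all singletons. Bundle $B$ has a rational attraction $v_B>0$ when all products are sold at cost. The input lists the pairs $(B,v_B)$.

We scale money so that the price sensitivity is one. The retailer selects a markup $p_i\in\mathbb R\cup\{\infty\}$ for each product, where $p_i=\infty$ withdraws it. With $p(B)=\sum_{i\in B}p_i$, the expected profit is
$$
\Pi(p)=\frac1{Z(p)}\sum_{B\in E}p(B)\,v_Be^{-p(B)},\qquad Z(p)=1+\sum_{B\in E}v_Be^{-p(B)}.
$$
Unavailable bundles contribute zero. Assortment optimization with additive revenues $r_i$ corresponds to the restriction $p_i\in\{r_i,\infty\}$.

### 2.2. The Bundle-Pricing Benchmark

Define the total attraction $A$, the mean basket size $\bar m$, and the number $T>0$ by
$$
A=\sum_Bv_B,\qquad \bar m=\frac1A\sum_B|B|\,v_B,\qquad Te^{T+1}=A.
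$$
For $t\ge0$, put $\varphi_t(s)=(s-t)e^{-s}$ and $\Phi_t(p)=\sum_Bv_B\varphi_t(p(B))$. Then
$$
\Pi(p)-t=\frac{\Phi_t(p)-t}{Z(p)}.\tag{1}
$$
The maximum of $\varphi_t$ is $e^{-t-1}$, attained at $s=t+1$. Hence profit is at most $T$, even if each bundle is priced or withdrawn separately. Giving every bundle the markup $T+1$ attains $T$. This is the classical MNL solution, applied to bundles.

### 2.3. The Approximation Thresholds

Let $\alpha_d$ be the infimum of the factors $\alpha$ for which a polynomial-time algorithm always finds $p$ with $\alpha\Pi(p)\ge\sup\Pi$. Define $\alpha_d^+$ likewise, with both the algorithm and the optimum restricted to $p\ge0$. Let $\alpha_d(A)$ and $\alpha^+_d(A)$ be the thresholds for instances with total attraction $A$. Write $H_k=\sum_{j=1}^k1/j$, with $H_0=0$.

**Theorem 1.** *Assume $\mathrm P\ne\mathrm{NP}$.*

*(i) As $d\to\infty$, we have $\alpha_d=H_d+o(1)$ and $\alpha_d^+=H_d-\frac12+o(1)$.*

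*(ii) For every $d\ge2$, both $\alpha_d$ and $\alpha_d^+$ lie between $\max\{\frac43,H_d-\frac12\}$ and $1+\ln d$.*

*(iii) For each fixed rational $A>0$, both $\alpha_d(A)$ and $\alpha_d^+(A)$ equal*
$$
\Bigl(\frac{T}{\ln(1+A)}+o(1)\Bigr)\ln d\qquad\text{as }d\to\infty.
$$

The interval in (ii) has length less than one. The constant in (iii) tends to $1/e$ as $A\to0$ and to $1$ as $A\to\infty$. Theorem 1 follows by combining Theorems 2–5.

## 3. Pricing Algorithms

Both algorithms offer every product and search along rays $p=sw$, where $w\in\{1,2\}^V$ and $s\ge0$.

This search is efficient. If $R$ is the best profit on a ray, then by (1) the best $s$ maximizes $\Phi_R(sw)$. It therefore lies in $[1/(2d),T+1]$. Moreover, $\Pi(sw)/s$ is nonincreasing, since its derivative is minus a variance. A geometric grid of ratio $1+\epsilon$ thus loses at most a factor $1+\epsilon$.

### 3.1. A Uniform Markup

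Let $U=\max_{s\ge0}\Pi(s\mathbf 1)$. This value depends only on the total attraction of each bundle size.

**Theorem 2.** *Every instance satisfies the following, with error terms that are uniform over instances.*

*(i) $T\le(1+\ln\bar m)\,U$.*

*(ii) $T\le(H_d+o(1))\,U$.*

*(iii) For fixed $A$, $U\ge(1-o(1))\ln(1+A)/\ln d$.*

For example, if $\bar m=1.7$, one markup earns at least 65% of the profit available from any combination of assortment, item prices, and bundle discounts.

### 3.2. Two Markup Levels

When $p\ge0$, a bundle with a moderate total markup contains few expensive products. We can therefore discourage single-product purchases at little cost to large bundles. The following LP selects the products to mark up. It uses the Charnes–Cooper scaling that also underlies the perspective formulation of He et al. (2026).

Let $h=\lceil12(1+\ln d)\rceil$, and choose a rational $\theta=e^{-\tau}$ with $U/4\le\tau\le U/2$. Solve
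$$
\begin{aligned}
\max_{\rho,x,y\ge0}\quad&\sum_Bv_By_B\\
\text{s.t.}\quad&\rho+\theta\sum_iv_{\{i\}}x_i=1,\\
&y_B\le\rho,\qquad\sum_{i\in B}\max\{0,y_B-x_i\}\le hy_B\qquad\text{for }B\in E.
\end{aligned}\tag{2}
$$
For each distinct set $L_z=\{i:x_i\ge z/2\}$ with $0<z\le\rho$, search the ray with $w_i=1$ on $L_z$ and $w_i=2$ elsewhere. Also search the uniform ray, and return the best solution.

**Theorem 3.** *This polynomial-time algorithm approximates $\sup_{p\ge0}\Pi(p)$ within a factor $H_d-\frac12+o(1)$.*

## 4. Hardness of Approximation

### 4.1. Unrestricted Demand

Our first reductions hide a profitable assortment in a large independent set of a graph. In one construction, the independent set avoids the small bundles that undercut large ones. In another, it supplies products that can be subsidized without attracting customers who buy two of them. If the graph has no large independent set, neither strategy is available.

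**Theorem 4.** *Fix $d\ge2$ and $\epsilon>0$. With or without the restriction $p\ge0$, it is NP-hard to approximate the optimal profit within $\max\{\frac43,H_d-\frac12\}-\epsilon$. Without the restriction, and for $d\ge3$, it is also NP-hard within $H_{d-2}-\epsilon$.*

### 4.2. Fixed Demand

The instances behind Theorem 4 have polynomially large total attraction. A different construction works at any fixed demand level. In its yes-instances, hidden item prices give nearly every bundle a markup close to $T+1$. In its no-instances, no prices do appreciably better than a uniform markup.

**Theorem 5.** *Fix a rational $A>0$ and $\epsilon>0$. For all sufficiently large $d$, it is NP-hard to distinguish the following cases among instances with total attraction $A$:*

*(a) some $p\ge0$ has $\Pi(p)\ge T-\epsilon$;*

*(b) every $p$, with entries of either sign, has $\Pi(p)\le(1+\epsilon)\ln(1+A)/\ln d$.*

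## 5. Extension: Heterogeneous Customers

Suppose there are $K$ segments with weights $\lambda_j>0$ summing to one. Each has its own bundles and attractions, and hence its own profit $\Pi_j$ and benchmark $T_j$. The segments share the price sensitivity and the size bound $d$. The retailer maximizes $\sum_j\lambda_j\Pi_j(p)$. The value $\sum_j\lambda_jT_j$ is the optimal profit from personalized bundle prices.

**Theorem 6.** *The profit $U$ of the best uniform markup satisfies*
$$
\sum_j\lambda_jT_j\le\min\Bigl\{K(1+\ln d),\ 1+\ln d+\ln\bigl(e+1/\lambda_{\min}\bigr)\Bigr\}\,U.
$$
*Fix $K$ and $d\ge2$, and assume $\mathrm P\ne\mathrm{NP}$. With or without the restriction $p\ge0$, the approximation threshold is at least $H_{Kd}-\ln2$ for equal weights and at least $K(H_d-\frac12)$ for arbitrary weights.*

## 6. Conclusion

With a common price sensitivity and freely chosen prices, basket size determines the worst-case approximability of Logit-MP optimization. One or two markup levels attain the threshold up to a vanishing additive error.

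The exact threshold for a given $d$ remains open. For pairs, it lies between $4/3$ and $1+\ln2$. Product-specific sensitivities, price ladders, and cardinality constraints are not covered by our guarantees.

# E-Companion: Proofs

By continuity, it suffices to prove upper bounds on profit for finite markups. We often use $\varphi_t(s)=\psi_t(e^{-s})$, where $\psi_t(y)=-y\ln y-ty$ is concave. Note that $\varphi_t\le1$ and $\varphi_t'\ge-1$ on $\mathbb R$, and that $|\varphi_t|\le1+t$ on $[0,\infty)$.

## EC.1. Proofs for Section 3

### EC.1.1. Growth along a Ray

**Lemma 1.** *Let $w\in\{1,2\}^V$, and suppose $\Pi(sw)\le R$ for all $s\ge0$. Put $a_k=\sum_{w(B)=k}v_B$ and $Z(s)=1+\sum_ka_ke^{-ks}$.*

*(a) For $0<s\le R+1$, we have $Z(s)\le(R+1)\bigl((R+1)/s\bigr)^R$.*

*(b) For every $\epsilon>0$ there is $R_0=R_0(\epsilon)$ such that, if $R\ge R_0$, then every integer $D\ge2$ satisfies*
$$
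\ln\frac{\sum_{k\le D}a_k}{1+a_1e^{-R/2}}\le\bigl(H_D-\tfrac12+\epsilon\bigr)R.
$$

**Proof.** Since $\Pi(sw)=-sZ'(s)/Z(s)$, the function $s^RZ(s)$ is nondecreasing.

Let $s_k=(R+1)/k$. At $s_k$, every bundle with $w(B)\ge k$ has markup at least $R+1$. These bundles therefore have total probability at most $R/(R+1)$, and so
$$
Z(s_k)\le(R+1)\Bigl(1+\sum_{j<k}a_je^{-js_k}\Bigr).\tag{3}
$$
The case $k=1$ and monotonicity give (a).

The case $k=2$ gives $Z(s_2)\le(R+1)(1+a_1e^{-R/2})$. For $k\ge3$, we have $(k-1)(s_{k-1}-s_k)=(R+1)/k$, so (3) gives
$$
Z(s_k)\le(R+1)e^{(R+1)/k}Z(s_{k-1}).
$$
With $m=\min\{D,\lceil1/\epsilon\rceil+1\}$, it follows that
$$
\begin{aligned}
\sum_{k\le D}a_k&\le e^{R+1}Z(s_D)\le e^{R+1}(D/m)^RZ(s_m)\\
&\le(1+a_1e^{-R/2})(R+1)^{m-1}e^{(R+1)(H_m-1/2)}(D/m)^R.
\end{aligned}
$$
Recall that $0<H_k-\ln k-\gamma<1/(2k)$, where $\gamma$ is Euler's constant. Hence $H_m+\ln(D/m)\le H_D+\epsilon/2$. Also, $(m-1)\ln(R+1)+H_m\le\epsilon R/2$ once $R$ is large in terms of $\epsilon$. Taking logarithms proves (b). ∎

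**Lemma 2.** *For each $R_0$ and all sufficiently large $d$, if $U\le R_0$ then $T\le U\ln d$.*

**Proof.** Apply Lemma 1(a) to the uniform ray at $s=1/(2d)$. This gives $Ae^{-1/2}\le Cd^U-1$, where $C=(U+1)(2U+2)^U$. If $T>U\ln d$, then $A>e\,d^UU\ln d$, and therefore
$$
\sqrt e\,U\ln d<C-d^{-U}\le C-1+U\ln d.
$$
Thus $(\sqrt e-1)\ln d<(C-1)/U$. The right side is bounded for $U\in(0,R_0]$, which is a contradiction for large $d$. ∎

### EC.1.2. Proof of Theorem 2

We apply Lemma 1 with $w=\mathbf1$ and $R=U$.

(i) Jensen's inequality gives $Z(s)\ge1+Ae^{-s\bar m}$. At $s=(U+1)/\bar m$, Lemma 1(a) yields $Ae^{-U-1}\le(U+1)\bar m^U-1$. Hence
$$
Te^T\le e^U\bar m^U\bigl(U+1-\bar m^{-U}\bigr)\le U(1+\ln\bar m)\,e^{U(1+\ln\bar m)}.
$$
The claim follows because $xe^x$ is increasing for $x\ge0$.

(ii) Fix $\epsilon>0$. Lemma 1(a) at $s=U+1$ gives $a_1\le Ue^{U+1}$. If $U$ exceeds a suitable constant depending on $\epsilon$, then $\ln(1+a_1e^{-U/2})\le(\frac12+\epsilon)U$ and $T\le\ln A$. Lemma 1(b) with $D=d$ then gives $T\le(H_d+2\epsilon)U$. Lemma 2 covers smaller $U$ when $d$ is large.

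(iii) Take $s=\epsilon/d$ with $0<\epsilon<1$. Lemma 1(a) and $U\le T$ give
$$
\ln(1+Ae^{-\epsilon})\le U\bigl(\ln d+1+\ln((T+1)/\epsilon)\bigr).
$$
Let $d\to\infty$ and then $\epsilon\to0$. ∎

### EC.1.3. Proof of Theorem 3

Fix $\epsilon>0$ and take $R_0\ge4$ from Lemma 1(b). If $U\le R_0$, Lemma 2 suffices, because $\ln d<H_d-\frac12$. Suppose that $U>R_0$, and consider any $p\ge0$ with $t=\Pi(p)\ge U$. For $L\subseteq V$, define
$$
M_g(L)=\sum_{|B\setminus L|\le g}v_B,\qquad Q(L)=1+\theta\sum_{i\in L}v_{\{i\}}.
$$

**Step 1: The LP value is at least $e^{t+1}$.** Let $L^*=\{i:p_i\le\tau\}$. We split the bundles into three groups.

- If $|B\setminus L^*|>h$, then $p(B)>h\tau\ge3T$ by Theorem 2(i). Such bundles contribute at most $3TAe^{-3T}=3T^2e^{1-2T}\le1$ to $\Phi_t(p)$.
- A singleton in $L^*$ has $\varphi_t(p_i)\le-(t-\tau)\theta\le-\theta$.
- Every remaining bundle has $\varphi_t(p(B))\le e^{-t-1}$.

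Since $\Phi_t(p)=t\ge2$, we conclude that $M_h(L^*)\ge e^{t+1}Q(L^*)$.

Set $\rho=1/Q(L^*)$, $x_i=\rho$ for $i\in L^*$, and $y_B=\rho$ when $|B\setminus L^*|\le h$. Set all other variables to zero. This point is feasible for (2) and has value at least $e^{t+1}$.

**Step 2: Rounding.** Let $(\rho,x,y)$ be optimal. If $0<z\le y_B$, each $i\in B\setminus L_z$ has $y_B-x_i>y_B/2$. Thus $|B\setminus L_z|\le2h$, and
$$
\int_0^\rho M_{2h}(L_z)\,dz\ge\sum_Bv_By_B\ge e^{t+1}.
$$
On the other hand,
$$
\int_0^\rho Q(L_z)\,dz\le\rho+2\theta\sum_iv_{\{i\}}x_i\le2.
$$
Some level set $L$ therefore has $M_{2h}(L)\ge e^tQ(L)$.

**Step 3: Pricing.** Let $R\ge U$ be the best profit over all rays searched. On the ray of $L$, every bundle counted by $M_{2h}(L)$ has $w(B)\le d+2h$. The bundles with $w(B)=1$ are the singletons in $L$, so $1+a_1e^{-R/2}\le Q(L)$. Lemma 1(b) gives
$$
t\le\bigl(H_{d+2h}-\tfrac12+\epsilon\bigr)R.
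$$
Finally, $H_{d+2h}-H_d\le2h/d\to0$. ∎

## EC.2. Proof of Theorem 4

We use the following theorem of Zuckerman (2007). For each $\delta>0$, it is NP-hard to distinguish $n$-vertex graphs $\Gamma$ with an independent set of size at least $n^{1-\delta}$ (the yes-case) from those with independence number at most $n^\delta$ (the no-case).

Fix a small rational $\delta\in(0,1/4)$, put $\eta=(d+2)\delta$, and let $n$ be large.

### EC.2.1. Pooled Instances

A *pooled instance* has one or two pools of $n$ products, with a graph on each pool. Its bundles form a fixed number of classes. Class $c$ has a utility $u_c\in[0,\frac14]$ and a vector $k_c$ that specifies how many products its bundles take from each pool. These vectors are distinct, and their coordinate sums satisfy $1\le|k_c|\le d$.

A class must contain every bundle of its type whose intersection with each pool is empty or connected. It contains other bundles of that type only when we say so. Each of its bundles has attraction $n^{u_c-|k_c|}$, rounded down to a power of two. Singletons outside all classes are *fillers* and have attraction $n^{-d-1}$.

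For a vector $q$ with one entry per pool, put
$$
\sigma=\max\bigl\{0,\ \max_c(u_c-k_c\cdot q)\bigr\}.
$$
Call class $c$ *competitive* if $u_c-k_c\cdot q\ge\sigma-\eta$.

**Lemma 3.** *Suppose each pool graph has independence number at most $n^\delta$. For every $p\in\mathbb R^V$ there is a vector $q$, determined by $p$ alone, such that*
$$
\frac{\Pi(p)}{\ln n}\le\eta+\max\bigl(\{0\}\cup\{k_c\cdot q:c\text{ is competitive}\}\bigr).
$$

**Proof.** In each pool, mark the $\lceil\sqrt n\rceil$ products with the largest values of $e^{-p_i}$. Let $x_i$ be the minimum of $e^{-p_i}$ and the smallest marked value. Let $S=\sum_ix_i$, and define the pool's entry of $q$ by $S=n^{1-q}$. Then $x_i\le S/\sqrt n$ for all $i$.

We first bound $Z(p)$ from below. Let $g_i$ be the sum of $x_j$ over the neighbors $j$ of $i$. The Motzkin–Straus inequality states that $\sum_ix_i^2+\sum_ix_ig_i$ is at least $S^2$ divided by the independence number. Hence
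$$
\sum_ix_ig_i\ge S^2(n^{-\delta}-n^{-1/2}).
$$
For $2\le k\le d$, count stars with $k-1$ distinct leaves and apply Jensen's inequality. For large $n$,
$$
\begin{aligned}
\sum_{\substack{|C|=k\\C\text{ connected}}}\prod_{i\in C}x_i
&\ge\frac1{k!}\sum_ix_i\Bigl(g_i-\frac{dS}{\sqrt n}\Bigr)_+^{k-1}\\
&\ge\frac{S^k}{k!}\Bigl(\frac{n^{-\delta}}2\Bigr)^{k-1}\ge S^kn^{-k\delta}.
\end{aligned}
$$
The resulting bound also holds for $k=1$. Multiplying over pools and using $Z(p)\ge1$, we obtain
$$
Z(p)\ge n^{\sigma-(d+1)\delta}.\tag{4}
$$

Next we bound profit. The fillers and the bundles containing a marked product have total attraction $O(n^{-1/4})$ at cost. Since $se^{-s}\le1$, they contribute at most $O(n^{-1/4})$.

Let $y_c$ be the sum of $v_Be^{-p(B)}$ over the remaining bundles of class $c$, and put $\pi_c=y_c/Z(p)$. Then $y_c\le n^{u_c-k_c\cdot q}$, and these bundles have total attraction at most $n^{u_c}$ at cost. By Jensen's inequality and (4), their contribution to profit is at most
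$$
\begin{aligned}
\pi_c\ln\frac{n^{u_c}}{y_c}&=\pi_c\bigl(u_c\ln n-\ln Z(p)\bigr)+\pi_c\ln\frac1{\pi_c}\\
&\le\pi_c\bigl(u_c-\sigma+(d+1)\delta\bigr)\ln n+1.
\end{aligned}
$$
If $c$ is not competitive, then $\pi_c\le n^{-\delta}$ and this bound is at most a constant. If $c$ is competitive, use $u_c-\sigma\le k_c\cdot q$. Summing over classes proves the lemma, since $\sum_c\pi_c\le1$ and $\delta\ln n$ absorbs the constants. ∎

### EC.2.2. The Three Reductions

In each reduction, $r>0$ is a fixed rational number small enough that all utilities are at most $\frac14$. In the yes-case, $I$ denotes the large independent set. The stated gaps are limits as $\delta\to0$.

**Gap $H_d-\frac12$.** Use one pool, with graph $\Gamma$. For $k=2,\dots,d$, create a class of size $k$ with utility $u_k=r(H_k-\frac12)$. Class $d$ contains all $d$-subsets.

In the no-case, compare a competitive class $k\ge3$ with class $k-1$, and compare class 2 with the outside option. In both cases $q\le r/k+\eta$. Lemma 3 bounds profit by $(r+(d+1)\eta)\ln n$.

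In the yes-case, offer only $I$, at the nonnegative markup $(u_d-\eta)(\ln n)/d$. The only available bundles are fillers and $d$-subsets of $I$. At these prices, the latter have total attraction $\Omega(n^{\eta-d\delta})$, which tends to infinity. Profit is $(u_d-\eta-o(1))\ln n$.

**Gap $H_{d-2}$, with negative markups allowed.** Put $m=d-2$. The first pool has the complete graph and the second has $\Gamma$. Create the classes

- $(k,0)$ for $1\le k\le m$;
- $(k,2)$ for $0\le k\le m$;
- $(m,1)$.

Class $(k,j)$ has utility $rH_k$.

In the no-case, let $\sigma_1=\max_{0\le k\le m}(rH_k-kq_1)$. Then $\sigma\ge\sigma_1+\max\{0,-2q_2\}$. A competitive class $(k,j)$ therefore satisfies
$$
\bigl[\sigma_1-(rH_k-kq_1)\bigr]+\bigl[\max\{0,-2q_2\}+jq_2\bigr]\le\eta.
$$
Both brackets are nonnegative, so each is at most $\eta$. The first gives $kq_1\le r+k\eta$, and the second gives $jq_2\le\eta$. Profit is at most $(r+(d+1)\eta)\ln n$.

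In the yes-case, offer the first pool at markup $\ln n$, and offer $I$ at markup $(rH_m-\eta-m)\ln n$. No bundle of a class $(k,2)$ is available. At these prices, the classes $(k,0)$ and the fillers have total attraction $O(n^{-3/4})$, while class $(m,1)$ has attraction $\Omega(n^{\eta-\delta})$. Profit is $(rH_m-\eta-o(1))\ln n$.

**Gap $\frac43$, with bundles of size at most two.** Use the same two pools. Create the classes $(1,0)$, $(0,2)$, and $(1,1)$, with utilities $3r$, $3r$, and $4r$.

In the no-case, if either of the first two classes is competitive, it has $k_c\cdot q\le3r+\eta$. If $(1,1)$ is competitive, comparison with the other two gives $q_2\le r+\eta$ and $q_1-q_2\le r+\eta$. Hence $q_1+q_2\le3r+3\eta$, and profit is at most $(3r+4\eta)\ln n$.

In the yes-case, offer the first pool at markup $3r\ln n$, and offer $I$ at markup $(r-\eta)\ln n$. Class $(1,0)$ then has attraction at most one, and class $(1,1)$ has attraction $\Omega(n^{\eta-\delta})$. Profit is $(4r-\eta-o(1))\ln n$. ∎

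## EC.3. Proof of Theorem 5

### EC.3.1. Two Cited Results

A *2-to-1 game* is a rational probability distribution on constraints $(u,w,\pi)$. Here $u$ and $w$ lie on opposite sides of a bipartition, and $\pi:[2L]\to[L]$ is two-to-one. A labeling $\kappa$ satisfies the constraint if $\pi(\kappa(w))=\kappa(u)$. The value of the game is the largest probability of satisfaction over all labelings.

**Fact 1** (2-to-1 Games Theorem; Dinur et al. 2018, Khot et al. 2023). *For each $\zeta>0$ there is $L$ for which it is NP-hard to distinguish games of value at least $1-\zeta$ from games of value at most $\zeta$.*

We may assume $L\ge1/\zeta$, since a random labeling achieves $1/L$.

For a function $F$ on a product probability space, let $F=\sum_SF_S$ be its orthogonal (Efron–Stein) decomposition. Put $\mathrm{Inf}_i^{\le m}(F)=\sum_{S\ni i,\,|S|\le m}\|F_S\|_2^2$.

**Fact 2** (Mossel et al. 2010, Theorem 4.4). *For each finite probability space $\Omega$, each $\omega\in(0,1)$, and each $\xi>0$, there are $m$ and $\tau>0$ with the following property. For any $L$, if $F:\Omega^L\to[0,1]$ has mean $\mu$ and $\mathrm{Inf}_i^{\le m}(F)\le\tau$ for all $i$, then*
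$$
\sum_S\omega^{|S|}\|F_S\|_2^2\le\mu^{2/(1+\omega)}+\xi.
$$

The cited theorem has the noise stability of a Gaussian half-space of measure $\mu$ on the right. Gaussian hypercontractivity bounds that quantity by $\mu^{2/(1+\omega)}$.

Below, $\ell=\lceil\ln d\rceil$ and $d'=\lfloor d/\ell^2\rfloor$. Asymptotic notation refers to $d\to\infty$ with $A$ fixed, uniformly over games.

### EC.3.2. The Distribution of Bundle Sizes

**Lemma 4.** *There are rational $a_k\ge0$, supported on $\ell^8\le k\le d'$ and summing to $A$, whose best uniform-markup profit $t_0$ is at most $(1+o(1))\ln(1+A)/\ln d$.*

**Proof.** Choose a rational $R=(1+o(1))\ln(1+A)/\ln d$. Define $b_0=1$ and $kb_k=R\sum_{j<k}b_j$, and let $G(x)=\sum_{k=0}^{d'}b_kx^k$. The recursion gives $xG'(x)\le RG(x)\,x/(1-x)$ for $0<x<1$. With attraction $b_k$ on size $k$, the profit at markup $s$ is therefore at most $Rs/(e^s-1)\le R$.

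Also, $\sum_{j=0}^kb_j=\prod_{j=1}^k(1+R/j)$. Hence $G(1)\to1+A$ and $\sum_{1\le k<\ell^8}b_k\to0$. Delete the sizes below $\ell^8$ and rescale the rest to sum to $A$. This increases profit by a factor of at most $1+o(1)$. ∎

### EC.3.3. The Reduction for Nonnegative Markups

Put $\beta=\ell^{-7}$, and let $\nu$ be the law of two independent Bernoulli($\beta$) bits. For $\ell^8\le k\le d'$, let $\nu_k^0$ be the law of two independent Bernoulli($\ell/k$) bits. Define $\nu_k^1$ by
$$
\nu=(1-1/\ell)\,\nu_k^0+(1/\ell)\,\nu_k^1.
$$
Then $\nu_k^1$ is a probability distribution. Indeed, $\ell/k\le\beta\le\frac12$ gives $\nu_k^0\le\nu$ away from $00$, and $\nu(00)\ge1-1/\ell$.

Take $m$ and $\tau$ from Fact 2 for $\Omega=(\{0,1\}^2,\nu)$, $\omega=4\ell^{-6}$, and $\xi=\omega/d^2$. Start from a game in Fact 1 with $\zeta\le\min\{d^{-2},\tau^2/(16md)\}$.

The products are the pairs $(w,x)$ with $x\in\{0,1\}^{2L}$. A constraint $\pi$ splits $x$ into $L$ blocks of two bits, where block $i$ consists of the coordinates $\pi^{-1}(i)$ in increasing order. Distribute the attraction $a_k$ over bundles according to the following experiment.

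1. Draw $u$ from its marginal distribution. Draw $z\in\{0,1\}^L$ with independent Bernoulli($1/\ell$) entries.
2. Repeat the following $k$ times independently. Draw a constraint $(u,w,\pi)$ conditional on $u$. Draw the blocks of $x$ independently, with block $i$ distributed as $\nu_k^{z_i}$. Add $(w,x)$ to the bundle.

This takes polynomial time, because $d$ and $L$ are constants.

The probability that two given draws coincide decays exponentially in $L$. By decreasing $\zeta$, we may assume that a repetition occurs with probability at most $1/d$. For $p\ge0$ and $t\le T$, we may thus compute $\Phi_t$ by summing markups over all $k$ draws, at an error of $O(1/d)$.

**Completeness.** Suppose $\kappa$ has value at least $1-\zeta$. Give product $(w,x)$ the markup $(T+1)x_{\kappa(w)}/\ell$. With probability at least $1-d\zeta-1/\ell$, all $k$ constraints are satisfied and $z_{\kappa(u)}=0$.

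Given this event, the bundle markup is $(T+1)/\ell$ times a Binomial($k,\ell/k$) variable. It has mean $T+1$ and variance $O(1/\ell)$. Hence
$$
\sup_{p\ge0}\Phi_T(p)\ge Ae^{-T-1}-o(1)=T-o(1).\tag{5}
$$

**Soundness.** Suppose the game has value at most $\zeta$, and fix $p\ge0$. Put $f_w(x)=1-e^{-p_{(w,x)}}$. Let $f_w^\pi$ be this function viewed on $\Omega^L$ through the blocks of $\pi$, and put $F_u=\mathbb E[f_w^\pi\mid u]$. Call $u$ *bad* if $\mathrm{Inf}_i^{\le m}(F_u)>\tau$ for some $i$.

*Step 1: Few vertices are bad.* Label each bad $u$ with such an $i$. Influences are convex in the function and at most one. Therefore $\mathrm{Inf}_i^{\le m}(f_w^\pi)\ge\tau/2$ with conditional probability at least $\tau/2$. Because $\nu$ is a product measure,
$$
\mathrm{Inf}_i^{\le m}(f_w^\pi)\le\sum_{j\in\pi^{-1}(i)}\mathrm{Inf}_j^{\le2m}(f_w),
$$
where the right side uses independent Bernoulli($\beta$) bits.

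At most $8m/\tau$ coordinates $j$ have $\mathrm{Inf}_j^{\le2m}(f_w)\ge\tau/4$. Label $w$ with a random such coordinate, if one exists. The expected value of this labeling is at least $\Pr[u\text{ is bad}]\,\tau^2/(16m)$. Hence $\Pr[u\text{ is bad}]\le1/d$.

*Step 2: The vector $z$ has little effect.* Fix $k$ and a vertex $u$ that is not bad. Let $\mu=\mathbb E F_u$ and $g(z)=\mathbb E[F_u(x)\mid z]$, so that $\mathbb Eg=\mu$.

Consider one block $X$ and its bit $z_i$. The variable $\mathbb E[z_i\mid X]$ lies in $[0,1]$ and is constant on the event $X=00$. Its variance is therefore at most $2\beta$. For any mean-zero function $\chi$ of the block, Cauchy–Schwarz gives
$$
\operatorname{Var}\bigl(\mathbb E[\chi(X)\mid z_i]\bigr)=\frac{\operatorname{Cov}(\chi(X),z_i)^2}{\operatorname{Var}(z_i)}\le4\beta\ell\,\|\chi\|_2^2=\omega\|\chi\|_2^2.
$$
Apply this bound in each coordinate of the orthogonal decomposition. Fact 2 then gives
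$$
\operatorname{Var}(g)\le\sum_{S\ne\emptyset}\omega^{|S|}\|(F_u)_S\|_2^2\le\mu^{2-2\omega}-\mu^2+\omega/d^2.\tag{6}
$$

Let $\Delta=(1-g)^k-(1-\mu)^k$. If $\mu=0$, then $\Delta=0$. Otherwise, convexity shows that the chord of $y\mapsto(1-y)^k$ between $g$ and $\mu$ is no steeper than the chord between $0$ and $\mu$. Thus
$$
|\Delta|\le|g-\mu|\min\{d,1/\mu\}.
$$
If $\mu\ge1/d$, then (6) gives $\mathbb E\Delta^2\le d^{2\omega}-1+\omega$. If $\mu<1/d$, put $y=(d\mu)^2<1$. Since $y^{1-\omega}-y\le\omega$, we get
$$
\mathbb E\Delta^2\le d^{2\omega}y^{1-\omega}-y+\omega\le d^{2\omega}-1+2\omega.
$$
In both cases, $\mathbb E\Delta^2=O(\ell^{-5})$.

*Step 3: Comparison with a uniform markup.* Given $u$ and $z$, the $k$ draws are independent, and each has $\mathbb E e^{-p_{(w,x)}}=1-g(z)$. By Jensen's inequality, the conditional mean of $\varphi_{t_0}(p(B))$ is at most $\psi_{t_0}((1-g)^k)$.

On $[0,1]$, we have $|\psi_{t_0}(y)-\psi_{t_0}(y')|=O(|y-y'|^{1/2})$. Averaging over $z$ therefore gives the bound $\psi_{t_0}((1-\mu)^k)+O(\ell^{-5/4})$.

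The number $\mu$ does not depend on $k$. Applying (1) to the uniform markup $-\ln(1-\mu)$ shows that $\sum_ka_k\psi_{t_0}((1-\mu)^k)\le t_0$. Averaging over $u$, with $\varphi_{t_0}\le1$ for bad vertices, gives
$$
\sup_{p\ge0}\Phi_{t_0}(p)\le t_0+O(\ell^{-5/4}).\tag{7}
$$

### EC.3.4. Allowing Negative Markups

We now add bundles that cancel any gain from a subsidy. Replace each product $i$ by $d^2$ copies. Spread $v_B$ evenly over the bundles that take one copy of each $i\in B$. In addition, put $D_i=\sum_{B\ni i}v_B$, and spread the attraction $D_i/d$ evenly over the $d$-subsets of the copies of $i$. The added attraction is at most $Ad'/d$. Let $\Phi'_t$ refer to the new instance.

**Lemma 5.** *For $t\ge0$, both $\sup_p\Phi'_t(p)$ and $\sup_{p\ge0}\Phi'_t(p)$ are within $(3+t)Ad'/d$ of $\sup_{p\ge0}\Phi_t(p)$.*

**Proof.** For the lower bound, give all copies the markup of the original product.

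For the upper bound, fix real markups on the copies. For each $i$, set aside the $d$ copies with the smallest markups. Define $P_i$ so that $e^{-P_i}$ is the average of $e^{-p}$ over the other copies. Write $P_i=P_i^+-P_i^-$, with positive and negative parts.

Draw a random $d$-subset of the copies of $i$, one copy at a time. At every step, the conditional mean of $e^{-p}$ is at least $e^{-P_i}$. The expected product of these $d$ values is therefore at least $e^{-dP_i}$. We have $\psi_t(y)\le1-\max\{0,\ln y\}$. By Jensen's inequality, the added bundles of $i$ contribute at most
$$
D_i/d-D_iP_i^-.
$$

A random copy of $B$ avoids all copies set aside with probability at least $1-d'/d$. Given this event, its members are independent. Jensen's inequality and $\varphi_t'\ge-1$ bound the conditional mean of $\varphi_t$ by
$$
\varphi_t(P(B))\le\varphi_t(P^+(B))+P^-(B).
$$
On the complementary event, use $\varphi_t\le1$. The copies of $B$ thus contribute at most
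$$
v_B\bigl[\varphi_t(P^+(B))+P^-(B)+(2+t)d'/d\bigr].
$$
Since $\sum_Bv_BP^-(B)=\sum_iD_iP_i^-$, the negative parts cancel in the total. ∎

Finally, add all singletons with total attraction $1/d$, and rescale all attractions so that they sum to $A$. Together with Lemma 5, these steps change the bounds (5) and (7) by $O(\ell^{-2})$, and (7) now holds for markups of either sign.

By (1) and $Z\ge1$, some $p\ge0$ earns at least $T-o(1)$ in the yes-case. Every $p$ earns at most $t_0+o(1/\ell)$ in the no-case. Lemma 4 completes the proof of Theorem 5. ∎

## EC.4. Proof of Theorem 6

**Upper bounds.** Let $U_j$ be the best uniform-markup profit of segment $j$. Then $\lambda_jU_j\le U$, and Theorem 2(i) gives the first bound.

For the second, let $Z_j(s)$ be the denominator of segment $j$ on the uniform ray, and put $s^*=1+U/\lambda_{\min}$. Since $s^*\ge U_j+1$, Lemma 1(a) gives $Z_j(s^*)\le1+U_j\le1+T_j$. Also,
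$$
Z_j(0)=1+T_je^{T_j+1}\ge(1+T_j)e^{T_j}.
$$
Thus $T_j\le\ln Z_j(0)-\ln Z_j(s^*)$.

The expected number of units sold is $D(s)=-\sum_j\lambda_jZ_j'(s)/Z_j(s)$. It is nonincreasing and at most $U/s$. Moreover, $D(0)\le d$ and $D(0)\le eD(1/d)\le edU$. Hence $s^*D(0)/U\le d(e+1/\lambda_{\min})$, and
$$
\sum_j\lambda_jT_j\le\int_0^{s^*}\min\{D(0),U/s\}\,ds\le U\bigl(1+\ln d+\ln(e+1/\lambda_{\min})\bigr).
$$

**Lower bounds.** Fix rational weights. Use one pool whose graph consists of $K$ disjoint copies of $\Gamma$, with $n$ vertices in total. Apply Zuckerman's theorem with $\delta/2$. For large $n$, either the pool has independence number at most $n^\delta$, or each copy $j$ has an independent set $I_j$ of size at least $n^{1-\delta}$.

For $2\le k\le d$, define
$$
\Lambda_j=\sum_{i<j}\lambda_i,\qquad b_{jk}=\frac r{d\Lambda_j+k\lambda_j},\qquad u_{jk}=2b_{j2}+\sum_{i=3}^kb_{ji},
$$
where $r$ is small enough that every $u_{jk}\le\frac14$. Segment $j$ has a class of size $k$ with utility $u_{jk}$. Its class of size $d$ also contains all $d$-subsets of copy $j$.

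In the no-case, Lemma 3 applies to every segment with the same number $q$. If class $k$ is competitive for segment $j$, then $q\le b_{jk}+\eta$. If $q\le0$ or no class is competitive, profit is at most $\eta\ln n$. Otherwise, let $j$ be the last segment with a competitive class, and let $k$ be the size of its largest one. Then
$$
\frac{\sum_i\lambda_i\Pi_i(p)}{\ln n}\le\eta+(d\Lambda_j+k\lambda_j)q\le r+(d+1)\eta.
$$

In the yes-case, offer each $I_j$ at markup $(u_{jd}-\eta)(\ln n)/d$. Apart from fillers, segment $j$ can buy only $d$-subsets of $I_j$. As in EC.2.2, it yields profit $(u_{jd}-\eta-o(1))\ln n$. As $\delta\to0$, the gap tends to
$$
\sum_j\lambda_j\Bigl(\frac2{d\Lambda_j+2\lambda_j}+\sum_{k=3}^d\frac1{d\Lambda_j+k\lambda_j}\Bigr).
$$
For equal weights, this equals
$$
H_{Kd}-\sum_{j=0}^{K-1}\frac1{(jd+1)(jd+2)}\ge H_{Kd}-\ln2.
$$
For $\lambda_j$ proportional to $M^j$, it tends to $K(H_d-\frac12)$ as $M\to\infty$. ∎
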